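# The Hidden Upper Bound in Early-Stopped Spectral Cross-Validation for Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized network cross-validation selects the number of communities $K$ consistently when its criterion is minimized over all candidates. To avoid prespecifying an upper bound, Yang, Chen and Yang (2025) stop the search after $p=5$ consecutive candidates without improvement. We determine how far their guarantee extends to this search. Our setting is spectral clustering with exact $k$-means, a fixed training proportion, and average degree of order at least $\log n$. For $p\ge3$, the search is consistent for all nonsingular $K$-community block models if and only if $K\le p+2$. In particular, the rule with $p=5$ fails for every penalty on an assortative model with eight equal communities. Failure is also typical in a class of random two-level models with $G\ge2$ equal groups and a rotation-invariant fine structure of small operator norm, when $n\to\infty$ and then $K\to\infty$. In that class, if the groups have equal average degrees, a fit with $1\ll k\le K^{1/7}$ clusters retains a fraction $s_G^4$ of the group signal. Here $s_G$ is a Curie–Weiss–Potts magnetization, which vanishes for two groups. With least-squares fits and a suitable penalty, $p=2$ suffices for every $K$, and $p=1$ does not.

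## 1 Introduction

Cross-validation (CV) is a standard way to choose the number of communities in a stochastic block model (SBM). Chen and Lei (2018) and Li, Levina and Zhu (2020) showed that node splitting and edge sampling avoid underfitting. Yang, Chen and Yang (2025), henceforth YCY, added a complexity penalty and proved full consistency even when every $k\le n$ is a candidate. Later work treats bipartite networks (Yang, Chen and Yang, 2026) and other ways of splitting the data (Wang and Wang, 2026).

Fitting $n$ candidates is impractical. In their numerical work, YCY start at $k=1$ and stop after five consecutive candidates fail to improve the criterion. They present this adaptive search as an advantage over methods that need a bound such as $K_{\max}=15$. Their consistency theorem, however, concerns the global minimizer. Early stopping depends on how underfitted models compare with one another, whereas the existing analyses compare each of them with the true model.

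The closest work on underfitted spectral clustering is that of Jin, Ke, Luo and Wang (2023), who prove that their clusters do not split true communities, and Ma, Su and Zhang (2021), who refine clusters by binary segmentation. Difficulties of spectral clustering with multiscale structure are discussed by Nadler and Galun (2006) and Li et al. (2022). To our knowledge, the shape of the CV curve below $K$ has not been determined.

This article makes two contributions. The first is the exact reach of the adaptive search. A patience of $p\ge3$ covers all models with at most $p+2$ communities, and fails on an open set of models at every larger order. The rule of YCY therefore has a hidden upper bound of seven. The second is a description of the CV curve for random two-level models. The curve rises after the coarse groups have been found, and we compute the limiting height of the rise. The rise is a bias that persists as $n\to\infty$. Neither result contradicts the theorem of YCY on exhaustive search.

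Section 2 describes the procedure and its large-network limit. Section 3 gives the sharp bound, Section 4 treats random models, and Section 5 treats least-squares fits. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_F$ be the Frobenius norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

The adjacency matrix $A$ is symmetric with zero diagonal. Its upper-triangular entries are independent Bernoulli variables with means $P_{ij}=\rho_nB(c_i,c_j)$, where $c_i\in[K]$ and $0<\rho_n\le1$.

**Assumption 1.** The symmetric matrix $B\in[0,1]^{K\times K}$ is nonsingular and does not depend on $n$. The proportion of nodes in community $a$ tends to $\pi_a>0$, and $n\rho_n=\Omega(\log n)$.

For a fixed training proportion, these models satisfy Assumptions 4 and 5 of YCY.

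### 2.2 Penalized Cross-Validation with Early Stopping

Fix $w\in(0,1)$. A split puts each node pair in the training set $\mathcal E$ independently with probability $w$. Let $Y$ equal $A$ on $\mathcal E$ and zero elsewhere.

For a candidate $k$, apply $k$-means to the rows of the matrix of the $k$ leading singular vectors of $Y$. Throughout, $k$-means returns a global minimizer. The estimate $\hat P^{(k)}$ averages the training entries over each pair of clusters. Let $\mathrm{CV}_k$ be the average, over a fixed number of splits, of
$$\frac1{|\mathcal E^c|}\sum_{(i,j)\in\mathcal E^c}\big(A_{ij}-\hat P^{(k)}_{ij}\big)^2 .$$
The splits may depend on one another, as they do when pairs are assigned independently to folds. Define $\mathrm{CV}_0$ in the same way with $P$ in place of $\hat P^{(k)}$. The criterion of YCY is
$$L_k=\mathrm{CV}_k+\tfrac12k(k+1)\lambda_n,$$
where $\lambda_n\ge0$ may be random.

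> **Algorithm 1** (search with patience $p$). Evaluate $L_1,L_2,\dots$ in order. Call $k$ an improvement if $L_k<\min_{j<k}L_j$. Stop after $p$ consecutive candidates that are not improvements. Return the last improvement, denoted by $\hat K_p$.

Let $\hat K_\infty$ be the smallest minimizer of $L_k$ over $[n]$. For a deterministic penalty with $\rho_n/n\ll\lambda_n\ll\rho_n^2$, Theorem 1 of YCY states that $\mathbb P(\hat K_\infty=K)\to1$.

### 2.3 The Limiting Cross-Validation Curve

Write
$$B(a,b)=\sum_{i=1}^K\beta_i\psi_i(a)\psi_i(b),\qquad|\beta_1|\ge\dots\ge|\beta_K|>\beta_{K+1}:=0,$$
where the $\psi_i$ are orthonormal in $L^2(\pi)$.

A *table* $T$ is a joint law of a community $a\sim\pi$ and a cluster $u\in[k]$. It is a *partition* if $u$ is a function of $a$. For independent draws $(a,u)$ and $(a',u')$ from $T$, define
$$q_i(T)=\mathbb E\{\psi_i(a)-\mathbb E[\psi_i(a)\mid u]\}^2,\qquad Q_k(T)=\sum_{i\le k}q_i(T),$$
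$$R(T)=\mathbb E\{B(a,a')-\mathbb E[B(a,a')\mid u,u']\}^2 .$$
Thus $Q_k$ is the $k$-means cost and $R$ is the prediction error. Let $R_1$ be the value of $R$ for a single cluster.

If $|\beta_k|>|\beta_{k+1}|$, let $\mathcal O_k$ be the set of minimizers of $Q_k$. Otherwise, let $\mathcal O_k$ be the set of all partitions into $k$ nonempty classes.

**Proposition 1.** *Under Assumption 1, for each $k\le K$, every member of $\mathcal O_k$ is a partition into $k$ nonempty classes, and*
$$\min_{T\in\mathcal O_k}R(T)-o_{\mathbb P}(1)\le\frac{\mathrm{CV}_k-\mathrm{CV}_0}{\rho_n^2}\le\max_{T\in\mathcal O_k}R(T)+o_{\mathbb P}(1).$$
*Moreover, every table satisfies*
$$R(T)\ge\sum_{i=1}^K\beta_i^2q_i(T).\tag{2.1}$$

The cost $Q_k$ weights the first $k$ eigenfunctions equally, while (2.1) weights them by $\beta_i^2$. A weak eigenfunction can therefore pull the clusters away from a strong one.

## 3 Determination of $K$ with a Fixed Patience

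**Example 1.** Let $K\ge6$ and $M=\lfloor K/2\rfloor$. Index the communities by $(\sigma,m)\in\{\pm1\}\times[M]$, each with mass $1/(2M)$, and call $\sigma$ the *group*. If $K$ is odd, divide $(+1,M)$ into two equal communities, and let $\xi$ be the normalized contrast between them.

Apply Gram–Schmidt to $1,\mathbf 1\{m=1\},\dots,\mathbf 1\{m=M-1\}$ to obtain $1,h_1,\dots,h_{M-1}$. Take the orthonormal basis
$$(\psi_1,\dots,\psi_K)=(1,\ \sigma,\ h_1,\dots,h_{M-1},\ \xi,\ \sigma h_{M-1},\dots,\sigma h_1),$$
with $\xi$ omitted when $K$ is even. For small $t>0$, set
$$B(a,b)=0.3+0.2\,\sigma_a\sigma_b+\frac{0.1}{M\pi_a}\mathbf 1\{a=b\}+t\sum_{i=3}^K(K-i)\psi_i(a)\psi_i(b).$$

This matrix is positive definite. For even $K$, it is a small perturbation of the two-level planted partition with entries $0.7$ within a community, $0.5$ between communities of one group, and $0.1$ between groups.

**Theorem 1 (Exact reach of the search).** *Fix $p\ge3$ and suppose that Assumption 1 holds.*

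1. *If $K\le p+2$ and $\lambda_n=o_{\mathbb P}(\rho_n^2)$, the search evaluates $L_K$ with probability tending to one. Hence $\hat K_p$ is consistent whenever $\hat K_\infty$ is.*
2. *If $K\ge p+3$, take Example 1 with any sufficiently small $t>0$. Then*
$$\mathbb P(\mathrm{CV}_k>\mathrm{CV}_2\ \text{ for all }3\le k\le K-1)\to1,$$
*and $\mathbb P(\hat K_p\le2)\to1$ for every penalty $\lambda_n\ge0$. The same holds for all $(B,\pi)$ in a neighborhood of the example.*

**Remark 1.** For $p=5$, the guarantee covers $K\le7$ and no larger $K$. Letting the patience be a fixed finite function of the current best candidate does not restore consistency, since $K$ is arbitrary in Example 1.

**Remark 2.** The failure does not come from a near tie in $k$-means. For $3\le k\le K-1$, the proof shows that every partition respecting the groups has cost at least $M/2$ times the optimum.

## 4 Selection in Random Two-Level Models

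The eigenfunctions in Example 1 were chosen by hand. We now draw them at random.

Fix $G\ge2$. There are $G$ groups of $M$ communities each, so that $K=GM$, and $\pi$ is uniform. Let $g_a$ be the group of community $a$. The *fine space* consists of the functions on $[K]$ with mean zero on every group. Matrices are viewed as kernels on $L^2$ of the uniform law, and their eigenvalues and operator norms are normalized accordingly.

**Assumption 2.** We have $B(a,b)=C(g_a,g_b)+F(a,b)$. The $G\times G$ matrix $C$ is symmetric, nonsingular and deterministic, and may depend on $M$. The symmetric matrix $F$ is random, and the following hold.

1. The range of $F$ is the fine space, and its nonzero eigenvalues have distinct absolute values almost surely.
2. The law of $F$ is invariant under orthogonal transformations of the fine space.
3. As $M\to\infty$, $K^{1/7}\|F\|_{\mathrm{op}}^2/\sigma_{\min}(C)^2\to0$ in probability, and $\mathbb P(B\in[0,1]^{K\times K})\to1$.

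**Example 2.** Let $\Xi$ be a matrix from the Gaussian orthogonal ensemble with unit off-diagonal variance, projected on both sides onto the fine space. Assumption 2 holds in both of the following cases.

- $B$ is a two-level planted partition with fixed entries $1>b_1>b_2>b_3>0$, plus $\Xi/K$.
- $B(a,b)=\frac12+(\log K)^{-2}\mathbf 1\{g_a=g_b\}+(\log K)^{-1}\Xi(a,b)$.

In the second case $R_1$ is of order $(\log K)^{-2}$, while every table with at most $G$ clusters has $R_1-R(T)=O_{\mathbb P}\{(\log K)^{-4}\}$. Stopping at $G$ then misses almost all of the structure.

In the next two theorems, $B$ is drawn first and held fixed. We write $\mathbb P_B$ for probability over the network and the splits, under Assumption 1.

**Theorem 2 (Failure is typical).** *Under Assumption 2, with probability tending to one as $M\to\infty$, the matrix $B$ has the following property. For every patience $p\le K^{1/7}-G$ and every penalty $\lambda_n\ge0$,*
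$$\lim_{n\to\infty}\mathbb P_B(\hat K_p\le G)=1 .$$

To describe the height of the curve, let $s_G\in[0,1)$ be the largest solution of
$$s=\frac{1-e^{-Gs}}{1+(G-1)e^{-Gs}}.\tag{4.1}$$
This is the magnetization of the $G$-state Curie–Weiss–Potts model at inverse temperature $G$.

**Theorem 3 (Limiting height of the curve).** *Suppose that Assumption 2 holds and that $C$ has constant row sums. Let $k=k_M\to\infty$ with $k\le K^{1/7}$, and fix $\eta>0$. With probability tending to one as $M\to\infty$, the matrix $B$ satisfies*
$$\lim_{n\to\infty}\mathbb P_B\left(\left|\frac{\mathrm{CV}_1-\mathrm{CV}_k}{\mathrm{CV}_1-\mathrm{CV}_G}-s_G^4\right|\le\eta\right)=1 .$$

The retained fractions are approximately as follows.

| $G$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $s_G$ | 0 | 0.716 | 0.898 | 0.960 |
| $s_G^4$ | 0 | 0.263 | 0.651 | 0.850 |

With two groups, the curve falls at $k=2$ and then climbs back to its value at $k=1$. Spectral clustering finds the groups and later loses them completely.

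**Remark 3.** The proof shows that many weak coordinates act on the group coordinates like Gumbel noise. They turn $k$-means into soft clustering at a fixed temperature. The resulting free energy is familiar from deterministic annealing (Rose, Gurewitz and Fox, 1990), where the user chooses the temperature. Here it is set by the normalization of the eigenvectors.

## 5 Selection with Least-Squares Fits

The obstruction comes from the spectral labels. Suppose instead that $\hat P^{(k)}$ minimizes the training squared error over all symmetric matrices with entries in $[0,\rho_n]$ that are block constant for some labeling into at most $k$ clusters.

**Theorem 4 (Patience two).** *Use the least-squares fits and a deterministic penalty with $\rho_n^2(n\rho_n)^{-1/2}\ll\lambda_n\ll\rho_n^2$. Suppose that Assumption 1 holds, with nonsingularity weakened to distinctness of the rows of $B$. Then $\mathbb P(\hat K_2=K)\to1$ for every $K$. There is a nonsingular model with four equal communities for which $\mathbb P(\hat K_1=2)\to1$.*

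These fits use $\rho_n$ and require a combinatorial optimization, so Theorem 4 serves as a benchmark.

## 6 Discussion

The consistency of penalized network CV over an unbounded candidate set does not carry over to its early-stopped spectral version. A fixed patience $p\ge3$ guarantees the same range of orders as the bound $K_{\max}=p+2$. A patience that diverges with $n$ restores consistency at each fixed model, as does a diverging $K_{\max}$.

Our results are asymptotic and use exact $k$-means. Theorems 2 and 3 let $n$ grow before $K$, and we do not claim that the exponent $1/7$ is optimal. We have not analyzed the spherical clustering used for degree-corrected models. It would also be interesting to know whether (4.1) describes the curve beyond the true order, where the extra eigenvectors come from sampling noise.

## Appendix A: Proofs

### A.1 Supporting Lemmas

The first lemma is standard; see Graf and Luschgy (2000, Section 4).

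**Lemma A.1.** *Let $X$ be a square-integrable random vector with at least $k$ support points. Consider a possibly randomized assignment $u\in[k]$ that minimizes $\mathbb E|X-\mathbb E[X\mid u]|^2$. It has $k$ classes of positive mass with distinct centroids. It sends almost every point to a nearest centroid, and it divides no atom.*

*Proof.* Reassigning points to nearer centroids lowers the cost. If fewer than $k$ distinct centroids are used, the cost is positive and a spare class lowers it. Finally, suppose that two classes share an atom. Move half of one class's share to the other. The cost measured at the old centroids is unchanged, so by optimality neither centroid moves. Both centroids then equal the atom, a contradiction. ∎

The next lemma is a one-sided asymptotic version of the inequality of Šidák (1967). Applying Šidák's inequality directly loses a factor of two in the exponent, which is too much for Theorem 3. For equal thresholds, the sharp inequality is a form of the weak simplex conjecture. A proof of that conjecture, which also uses tilted truncated normal laws, was announced by Mulgund (2026). We need unequal thresholds and give a direct argument.

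**Lemma A.2.** *Let $Z$ be a standard Gaussian vector and let $e_1,\dots,e_k$ be unit vectors. If $\min_jt_j\to\infty$ and $\max_jt_j/\min_jt_j\to1$, then*
$$\mathbb P\big(\langle e_j,Z\rangle\le t_j\text{ for all }j\big)\ge\exp\Big\{-(1+o(1))\sum_j\bar\Phi(t_j)\Big\},$$
*uniformly in $k$, the dimension and the vectors.*

*Proof.* After discarding redundant constraints, we may assume that the $e_j$ are distinct. For $r\ge0$, put $\tau_j=t_j+r$, $\tau=\min_j\tau_j$, and
$$\mathcal K_r=\{z:\langle e_j,z\rangle\le\tau_j\text{ for all }j\}.$$
Let $a_j$ be the Gaussian surface measure of the $j$th facet of $\mathcal K_r$, divided by $\mathbb P(Z\in\mathcal K_r)$. The coarea formula gives, for almost every $r$,
$$\frac{d}{dr}\log\mathbb P(Z\in\mathcal K_r)=\sum_ja_j.\tag{A.1}$$
By the divergence theorem, $\bar z=\mathbb E[Z\mid Z\in\mathcal K_r]$ equals $-\sum_ja_je_j$. Hence
$$\sum_ja_j\langle e_j,\bar z\rangle=-|\bar z|^2\le0.\tag{A.2}$$

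*Step 1: comparison with a truncated normal.* Put $\ell=\varphi/\Phi$ and $\kappa(y)=y+\ell(y)$. The function $\ell$ decreases from $\infty$ to $0$, and $\kappa$ is increasing. For each $j$ with $a_j>0$, define $y_j$ by $\ell(y_j)=a_j$.

Let $f$ be the density of $\langle e_j,Z\rangle$ given $Z\in\mathcal K_r$. By Prékopa's (1973) theorem on marginals, $f/\varphi$ is log-concave on $(-\infty,\tau_j]$. Also $f(\tau_j)=a_j$. Let $f_0$ be the density of $N(\tau_j-y_j,1)$ conditioned to be at most $\tau_j$. It satisfies $f_0(\tau_j)=a_j$ and has mean $\tau_j-\kappa(y_j)$.

The ratio $f/f_0$ is log-concave and equals one at $\tau_j$. Thus $\{f\ge f_0\}$ is an interval ending at $\tau_j$, and the mean of $f$ is at least that of $f_0$. In other words, $\langle e_j,\bar z\rangle\ge\tau_j-\kappa(y_j)$. With (A.2), this gives
$$\sum_{j:a_j>0}a_j\{\kappa(y_j)-\tau_j\}\ge0.\tag{A.3}$$

*Step 2: a pointwise bound.* We claim that, uniformly in $y\in\mathbb R$, $j$ and $r$,
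$$\ell(y)\big[1+\tau\{\kappa(y)-\tau_j\}\big]\le(1+o(1))\varphi(\tau_j).\tag{A.4}$$
For large $\tau$ we have $\kappa(\tau_j-2/\tau)<\tau_j-1/\tau$. The left side is therefore negative when $y\le\tau_j-2/\tau$.

For larger $y$, put $x=\tau_j(y-\tau_j)\ge-3$. Then $\tau\ell(y)=o(1)$ and $\ell(y)\le(1+o(1))\varphi(\tau_j)e^{-x}$. The bracket in (A.4) equals $1+x+o(1)(1+|x|)$. The claim follows because $e^{-x}(1+x)\le1$ and $e^{-x}(1+|x|)$ is bounded on $[-3,\infty)$.

Sum (A.4) at $y=y_j$ and use (A.3) to obtain $\sum_ja_j\le(1+o(1))\sum_j\varphi(\tau_j)$. Integrating (A.1) over $r\in[0,\infty)$ proves the lemma. ∎

### A.2 Proof of Proposition 1

Conditioning on $(u,a',u')$ in place of $(u,u')$ can only reduce the squared error. Hence
$$R(T)\ge\mathbb E\Big[\sum_i\beta_i\{\psi_i(a)-\mathbb E[\psi_i(a)\mid u]\}\psi_i(a')\Big]^2=\sum_i\beta_i^2q_i(T),$$
which is (2.1). Any $k$ orthonormal functions map $[K]$ to at least $k$ distinct points. By Lemma A.1, the minimizers of the corresponding cost are partitions into $k$ nonempty classes.

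For the remaining claim, it suffices to treat one split. Let $\bar P_{ij}=\rho_nB(c_i,c_j)$, including the diagonal. Let $\mathcal F$ be $\mathcal E$ or $\mathcal E^c$, with inclusion probability $\omega$. Bernstein's inequality and a union bound over the $4^n$ rectangles $I\times J$ give, uniformly,
$$\sum_{(i,j)\in\mathcal F\cap(I\times J)}(A_{ij}-P_{ij})=O_{\mathbb P}(n\sqrt{n\rho_n}),\qquad|\mathcal F\cap(I\times J)|=\omega|I||J|+O_{\mathbb P}(n^{3/2}).\tag{A.5}$$
Suppose that $\Theta$ is block constant with at most $k$ clusters and has entries in $[0,2\rho_n]$. Then $\Theta-\bar P$ is constant on each of at most $(kK)^2$ rectangles. Uniformly over such $\Theta$,
$$\frac1{|\mathcal F|}\sum_{\mathcal F}\{(A_{ij}-\Theta_{ij})^2-(A_{ij}-P_{ij})^2\}=\frac{\|\Theta-\bar P\|_F^2}{n^2}+O_{\mathbb P}\Big(\frac{\rho_n^2}{\sqrt{n\rho_n}}\Big).\tag{A.6}$$

The matrix $Y$ has independent Bernoulli entries above the diagonal, with means at most $\rho_n$, and $n\rho_n=\Omega(\log n)$. Theorem 5.2 of Lei and Rinaldo (2015) therefore bounds the spectral norm of $Y-w\bar P$ by $O_{\mathbb P}(\sqrt{n\rho_n})=o_{\mathbb P}(n\rho_n)$.

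Let $\hat U$ contain the $k$ leading singular vectors of $Y$. By the Davis–Kahan theorem, $\hat U\hat U^\top$ is within $o_{\mathbb P}(1)$, in Frobenius norm, of the projection onto a $k$-dimensional space $V$ of vectors that are constant on communities. If $|\beta_k|>|\beta_{k+1}|$, we may take $V$ to correspond to $\operatorname{span}(\psi_1,\dots,\psi_k)$.

A labeling has $k$-means cost $\|(I-\Pi)\hat U\|_F^2$, where $\Pi$ averages over its clusters. Uniformly over labelings, this is within $o_{\mathbb P}(1)$ of the cost of its empirical table for $V$. That cost is continuous in the table and in $V$, and both range over compact sets. Hence the distance from the fitted table $\hat T$ to $\mathcal O_k$ tends to zero in probability.

In particular, every fitted cluster has size of order $n$. By (A.5), the entries of $\hat P^{(k)}$ equal the block averages of $\bar P$ up to $o_{\mathbb P}(\rho_n)$. By (A.6), the excess validation loss is $\rho_n^2\{R(\hat T)+o_{\mathbb P}(1)\}$. Continuity of $R$ completes the proof. ∎

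### A.3 Proof of Theorem 1

**Part 1.** The search always evaluates $L_1,\dots,L_{p+1}$, so only $K=p+2$ needs an argument.

For a partition into $K-1$ classes, $\mathbb E[B\mid u,u']$ represents the restriction of a nondegenerate bilinear form to a hyperplane. Its rank is at least $K-2\ge2$, so it is not constant and $R(T)<R_1$. Proposition 1 and $\lambda_n=o_{\mathbb P}(\rho_n^2)$ give $L_{K-1}<L_1$ with probability tending to one. On this event some $k\in\{2,\dots,p+1\}$ is an improvement. The search then continues at least to $k+p\ge K$.

**Part 2.** For small $t>0$, the entries of $B$ lie in $(0,1)$, and its eigenvalues are positive and strictly decreasing in the listed order. We have $\beta_2>0.2$, while $\beta_i\to0.1/M$ for $i\ge3$ as $t\to0$. The only member of $\mathcal O_2$, up to relabeling, is the partition into groups. For small $t$, its error is
$$\sum_{i\ge3}\beta_i^2<\frac{0.02}M,\tag{A.7}$$
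because $K-2<2M$.

Call a partition *pure* if each class lies in one group. We show that no member of $\mathcal O_k$ is pure when $3\le k\le K-1$.

Let $H$ be the space of functions of $m$ alone. Every function in $H$ or in $\sigma H$ has half of its squared norm on each group. By the Cauchy–Schwarz inequality, we obtain the following fact.

(∗) *A unit vector supported on one group has projections of squared norm at most $1/2$ onto $H$ and onto $\sigma H$.*

For a partition into $k$ classes, let $W$ be the space of functions that are constant on classes.

*Case 1: $k=2+j$ with $1\le j\le M-1$.* For a pure partition, $W$ contains $1$ and $\sigma$. Their orthogonal complement in $W$ has an orthonormal basis of $j$ vectors, each supported on one group. By (∗),
$$Q_k=j-\sum_{i\le j}\|\operatorname{proj}_Wh_i\|^2\ge j/2 .$$
Compare the partition with classes $\{m=1\},\dots,\{m=j\}$, $\{\sigma=1,m>j\}$ and $\{\sigma=-1,m>j\}$. It fits $1,h_1,\dots,h_j$ exactly. Its cost is $q_2=j/M$, which is less than $j/2$ since $M\ge3$.

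*Case 2: $k=K-j$ with $1\le j\le M-1$.* The omitted eigenfunctions are $\sigma h_1,\dots,\sigma h_j$, and $\dim W^\perp=j$. Thus
$$Q_k=j-\sum_{i\le j}\|\operatorname{proj}_{W^\perp}\sigma h_i\|^2 .$$
For a pure partition, $W^\perp$ has an orthonormal basis of vectors each supported on one group. Again (∗) gives $Q_k\ge j/2$.

Compare the partition that merges $(1,i)$ with $(-1,i)$ for each $i\le j$ and leaves the other communities separate. Its $W^\perp$ lies in $\operatorname{span}(\sigma,\sigma h_1,\dots,\sigma h_j)$. Only $\sigma$ contributes to its cost, which is $j/M<j/2$.

The two cases cover $3\le k\le K-1$. Every $T\in\mathcal O_k$ therefore has a class containing masses $x\ge1/(4M)$ and $y\ge1/(2M)$ from the two groups. This class contributes $4xy/(x+y)\ge2/(3M)$ to $q_2(T)$. By (2.1),
$$R(T)\ge0.2^2\cdot\frac2{3M}>\frac{0.026}M .$$
Together with (A.7) and Proposition 1, this proves the claim about $\mathrm{CV}_k$. The penalty is nondecreasing in $k$ and $p+2\le K-1$. Hence, with probability tending to one, none of $3,\dots,p+2$ is an improvement.

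Finally, the eigenvalues are simple and there are finitely many partitions. All the strict inequalities above therefore persist under small changes of $(B,\pi)$. ∎

### A.4 Proofs of Theorems 2 and 3

By Assumption 2, with probability tending to one, $\psi_1,\dots,\psi_G$ span the functions of the group, $|\beta_G|=\sigma_{\min}(C)$, and $|\beta_{G+1}|=\|F\|_{\mathrm{op}}$. We work on this event. Up to signs, the ordered eigenfunctions of $F$ form a uniformly distributed orthonormal basis of the fine space.

Choose $x_1,\dots,x_G\in\mathbb R^{G-1}$ with $\langle x_g,x_{g'}\rangle=G\mathbf 1\{g=g'\}-1$, and let $\Delta$ be their convex hull. For uniform $g$, we have $\mathbb Ex_g=0$ and $\mathbb Ex_gx_g^\top=I$. For $k>G$, the cost $Q_k$ is the $k$-means cost of the points
$$(x_{g_a},z_a),\qquad z_a=(\psi_{G+1}(a),\dots,\psi_k(a)).$$

For a continuous function $\theta$ on $\Delta$, put $b_\theta(v,g)=2\langle v,x_g\rangle-|v|^2+\theta(v)$. Given a law of $(g,z)$, consider
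$$\sup_{v_j\in\Delta,\ c_j}\mathbb E\max_{j\le k}\big\{b_\theta(v_j,g)+2\langle c_j,z\rangle-|c_j|^2\big\}=\sup_{v_j\in\Delta,\ u}\Big\{\mathbb Eb_\theta(v_u,g)+\mathbb E\big|\mathbb E[z\mid u]\big|^2\Big\},\tag{A.8}$$
where $u$ ranges over randomized assignments to $[k]$. Denote this value by $\Gamma_{M,k}(\theta)$ for the law of $(g_a,z_a)$ with $a$ uniform. Denote it by $\Gamma_k(\theta)$ when $g$ is uniform and $z\sim N(0,I_{k-G})$ is independent of $g$.

We have $\Gamma_{M,k}(0)=k-1-\min Q_k$. Hence every $T\in\mathcal O_k$, with $v_u=\mathbb E[x_g\mid u]$, satisfies
$$\mathbb E\theta(v_u)\le\Gamma_{M,k}(\theta)-\Gamma_{M,k}(0).\tag{A.9}$$

**Lemma A.3.** *For fixed $\theta$, $\max_{G<k\le K^{1/7}}|\Gamma_{M,k}(\theta)-\Gamma_k(\theta)|\to0$ in probability as $M\to\infty$.*

*Proof.* Put $\bar k=\lfloor K^{1/7}\rfloor$. By the second form of (A.8), replacing $z$ by a coupled vector $z'$ changes the value by at most
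$$\|z-z'\|_{L^2}\big(\|z\|_{L^2}+\|z'\|_{L^2}\big).\tag{A.10}$$
Generate the first $\bar k-G$ fine eigenfunctions from a $K\times(\bar k-G)$ standard Gaussian matrix, by subtracting group means and applying Gram–Schmidt. Second moments show that the array of group means has Frobenius norm $O_{\mathbb P}(\sqrt{\bar k/K})$. They also show that the normalized Gram matrix is within $O_{\mathbb P}(\bar k/\sqrt K)$ of the identity in Frobenius norm. The same then holds for its Cholesky factor. By (A.10), we may replace the $z_a$ by the original Gaussian rows at a cost of $O_{\mathbb P}(\bar k^{3/2}/\sqrt K)=o_{\mathbb P}(1)$, uniformly in $k$.

Next replace $z$ by $z\mathbf 1\{|z|^2\le4\bar k\}$. With probability tending to one, this changes no row. Its effect on $\Gamma_k(\theta)$ is exponentially small in $\bar k$. We may now restrict to $|c_j|^2\le4\bar k$.

Each group supplies $M$ independent rows. The affine functions of $z$ in (A.8) have Rademacher average $O(\bar k/\sqrt M)$, and maxima of $k$ of them have at most $k$ times that average, as in Biau, Devroye and Lugosi (2008). By symmetrization, the expected error for each $k$ is $O(\bar k^2/\sqrt M)$. The sum over $k$ is $O(K^{3/7-1/2})\to0$. ∎

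Define
$$\Lambda(\theta)=\max_\nu\ \frac2G\sum_{g=1}^G\log\int_\Delta e^{b_\theta(v,g)/2}\,\nu(dv),$$
where $\nu$ ranges over probability measures on $\Delta$.

**Lemma A.4.** *Let $\bar\Phi(t_k)=1/k$, and let $\gamma$ be Euler's constant. Then $\Gamma_k(\theta)-t_k^2-2\gamma\to\Lambda(\theta)$ as $k\to\infty$.*

*Proof.* *Upper bound.* Fix the centers and a group $g$. Write $b_j=b_\theta(v_j,g)$; these numbers are uniformly bounded. Write $c_j=|c_j|e_j$ with $|e_j|=1$. Since $2\langle c_j,z\rangle-|c_j|^2\le\langle e_j,z\rangle_+^2$, the maximum in (A.8) is at most $t_k^2+X$, where
$$X=\max_j\{b_j+\langle e_j,z\rangle_+^2\}-t_k^2 .$$
For bounded $y$,
$$\bar\Phi\Big(\sqrt{t_k^2+y-b_j}\Big)=(1+o(1))\,k^{-1}e^{(b_j-y)/2}.$$
Put $N_g=k^{-1}\sum_je^{b_j/2}$. Lemma A.2 gives, uniformly over the centers,
$$\mathbb P(X>y)\le1-\exp(-N_ge^{-y/2})+o(1).$$
For large $y$, a union bound gives $\mathbb P(X>y)=O(e^{-y/2})$, uniformly in $k$. Now use
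$$\mathbb EX\le-y_0+\int_{-y_0}^\infty\mathbb P(X>y)\,dy,$$
and let $k\to\infty$ and then $y_0\to\infty$. The Gumbel law above has mean $2\log N_g+2\gamma$, so $\mathbb EX\le2\log N_g+2\gamma+o(1)$. Averaging over $g$, with $\nu$ the empirical law of the $v_j$, proves the upper bound.

*Lower bound.* Use $k-G$ centers, with $c_j$ equal to $t_k$ times the $j$th coordinate vector. Choose the $v_j$ so that their empirical law converges to a maximizing $\nu$. The maximum in (A.8), minus $t_k^2$, is then
$$\max_j\{b_j+2t_k(z_j-t_k)\}.$$
By independence, its distribution function is $\exp(-N_ge^{-y/2})+o(1)$. It differs by a bounded amount from a normalized maximum of independent standard normals, which is uniformly integrable (Pickands, 1968). The means therefore converge as well. ∎

**Lemma A.5.** *The unique maximizer in $\Lambda(0)$ is the law $\nu^*$ of $s_Gx_g$ with $g$ uniform. For every continuous $\theta$,*
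$$\lim_{\epsilon\downarrow0}\frac{\Lambda(\epsilon\theta)-\Lambda(0)}\epsilon=\int\theta\,d\nu^*.$$

*Proof.* Let $D(v)=G^{-1}\sum_g\exp(\langle v,x_g\rangle-|v|^2/2)$. By Jensen's inequality, the objective is at most $2\log\max D$. Equality holds exactly when $\nu$ is supported on maximizers of $D$ and its $G$ integrals are equal.

For $G=2$, the function $D(v)=e^{-v^2/2}\cosh v$ has the unique maximizer $0$. Equation (4.1) reads $s=\tanh s$, so $s_2=0$.

For $G\ge3$, write $v=\sum_g\alpha_gx_g$ with $\alpha$ a probability vector. Then
$$\log D(v)=\log\sum_ge^{G\alpha_g}-\tfrac G2|\alpha|^2+\text{const}.$$
Theorem 2.1 of Ellis and Wang (1990) identifies the global maximizers of $\log\sum_ge^{\beta\alpha_g}-\frac\beta2|\alpha|^2$ when $\beta>\frac{2(G-1)}{G-2}\log(G-1)$. They are the $G$ permutations of
$$G^{-1}\big(1+(G-1)s,\ 1-s,\dots,1-s\big),$$
where $s$ is the largest root of $s=(1-e^{-\beta s})/(1+(G-1)e^{-\beta s})$. The value $\beta=G$ meets the condition, because $2\log x<x-1/x$ at $x=G-1$. The maximizers of $D$ are thus the points $s_Gx_g$, with $s_G>0$. Equality of the $G$ integrals forces equal weights on them.

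The set of measures is weakly compact. The objective and its derivative in $\epsilon$ are jointly continuous in $(\epsilon,\nu)$. Since the maximizer is unique, the derivative of the maximum equals the derivative at $\nu^*$. That derivative is $\int\theta D\,d\nu^*/\max D=\int\theta\,d\nu^*$. ∎

**Lemma A.6.** *Let $\theta_0(v)=|v|^2$ and $\delta_k=G-1+\Gamma_k(0)-\Gamma_k(\theta_0)$. Then $\delta:=\inf_{k>G}\delta_k>0$.*

*Proof.* *Step 1: $\delta_k>0$ for each $k>G$.* The second supremum in (A.8) is attained. Indeed, the attainable masses $\mathbb P(g,u)$ and moments $\mathbb E[z\mathbf 1\{u=j\}]$ form a compact set, by weak-* compactness of the assignments. The objective is continuous on this set, since the contribution of a class vanishes with its mass.

For $\theta_0$, the objective is linear in each $v_j$. Some maximizer therefore has every $v_j$ at a vertex of $\Delta$, where $\theta_0=G-1$. It follows that $\delta_k\ge0$. If $\delta_k=0$, this maximizer also attains $\Gamma_k(0)$. It is then an optimal $k$-means assignment in which every $\mathbb E[x_g\mid u]$ is a vertex. Hence each class lies in one group.

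Suppose that this happens. Let $\mathcal C_g$ be the set of $z$-centroids of the classes in group $g$. By Lemma A.1, for all $z$, $g$ and $g'$,
$$\min_{c\in\mathcal C_g}|z-c|^2\le|x_g-x_{g'}|^2+\min_{c\in\mathcal C_{g'}}|z-c|^2 .$$
Letting $z\to\infty$ along rays shows that all the $\mathcal C_g$ have the same support function, and hence the same convex hull. Since $k>G$, one of them has at least two points. So all of them do, and the dimension $k-G$ is at least $G\ge2$.

Now rotate the classes of group 1 by an arbitrary orthogonal map of $\mathbb R^{k-G}$. The cost is unchanged, so the new assignment is also optimal and the same argument applies to it. The common convex hull is therefore rotation invariant. It is both a polytope and a ball of positive radius in dimension at least two, which is impossible.

*Step 2: the limit is positive.* By Lemma A.4, $\delta_k\to G-1+\Lambda(0)-\Lambda(\theta_0)$. The function $e^{b_{\theta_0}(v,g)/2}=e^{\langle v,x_g\rangle}$ is convex in $v$. Hence $\Lambda(\theta_0)$ is attained by a measure on the vertices. Its value is $G-1$ plus the value of that measure in the problem defining $\Lambda(0)$. Since $s_G<1$, the measure is not $\nu^*$. The limit is positive by Lemma A.5. ∎

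*Proof of Theorem 2.* The only member of $\mathcal O_G$, up to relabeling, is the partition into groups. Its error is $R_G=\sum_{i>G}\beta_i^2$. By (A.9) and Lemmas A.3 and A.6, with probability tending to one,
$$\sum_{i\le G}q_i(T)=G-1-\mathbb E|v_u|^2\ge\delta/2$$
for all $G<k\le K^{1/7}$ and all $T\in\mathcal O_k$. The projection onto functions constant on classes has trace $k$, so $\sum_i\{1-q_i(T)\}=k$. By (2.1) and Assumption 2, with probability tending to one,
$$R(T)\ge\tfrac\delta2\beta_G^2+R_G-k\beta_{G+1}^2>R_G .$$
Fix such a matrix $B$. Proposition 1 shows that $L_k>L_G$ for all $G<k\le G+p$, with $\mathbb P_B$-probability tending to one. On this event $\hat K_p\le G$. ∎

*Proof of Theorem 3.* Apply (A.9) to $\pm\epsilon\theta$. Use Lemmas A.3 and A.4, and then let $\epsilon\downarrow0$ using Lemma A.5. For every continuous $\theta$, this gives
$$\max_{T\in\mathcal O_k}\Big|\mathbb E\theta(v_u)-\int\theta\,d\nu^*\Big|\to0\quad\text{in probability}.$$
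In particular, $\Sigma:=\mathbb Ev_uv_u^\top\to s_G^2I$, uniformly over $\mathcal O_k$.

Since $C$ has constant row sums, $C(g,g')=\bar c+x_g^\top C_1x_{g'}$ for a symmetric matrix $C_1$. Moreover, $R_1-R_G=\|C_1\|_F^2\ge\beta_G^2$. For $T\in\mathcal O_k$,
$$R_1-R(T)=\mathbb E\big\{v_u^\top C_1v_{u'}+\mathbb E[F\mid u,u']\big\}^2 .$$
The first term in braces has mean square
$$\operatorname{tr}(C_1\Sigma C_1\Sigma)=\{s_G^4+o_{\mathbb P}(1)\}\|C_1\|_F^2 .$$
The second is a kernel of rank at most $k$ and operator norm at most $|\beta_{G+1}|$. Its mean square is at most $k\beta_{G+1}^2=o_{\mathbb P}(\beta_G^2)$. Thus
$$\frac{R_1-R(T)}{R_1-R_G}\to s_G^4$$
in probability, uniformly over $\mathcal O_k$. Proposition 1 transfers this limit to the CV curve. ∎

### A.5 Proof of Theorem 4

Equation (A.6) does not use nonsingularity. Apply it first to the training set and then to the validation set. For every fixed $k$, this gives
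$$\mathrm{CV}_k-\mathrm{CV}_0=\rho_n^2\big\{r_{k,n}+O_{\mathbb P}\big((n\rho_n)^{-1/2}\big)\big\},\tag{A.11}$$
where $r_{k,n}$ is the minimum of $R$ over the empirical tables of labelings into at most $k$ clusters. By continuity, $r_{k,n}\to r_k:=\min_TR(T)$.

If $k\ge K$, then $r_{k,n}=0$. If $k<K$, two communities share a cluster, and distinctness of the rows gives $r_k>0$.

Moreover, $r_{k+2}<r_k$ when $k<K$. To see this, take an optimal table. It has cells $(a,u)$ and $(a',u')$ of positive mass with $B(a,a')\ne\mathbb E[B\mid u,u']$. Give each of these cells its own cluster. This refines the table and changes the conditional expectation on an event of positive probability. It therefore lowers $R$ strictly.

With probability tending to one, $L_{k+2}<L_k$ and $L_K<L_k$ for all $k<K$. The search with patience two then reaches $K$ and records it as an improvement. By (A.11), the penalty prevents an improvement at $K+1$ or $K+2$. This proves the first assertion.

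For the second, take four communities $(\sigma,\tau)\in\{\pm1\}^2$ of exactly equal size, and let
$$B=\tfrac12-\tfrac14\sigma\sigma'+\tfrac1{20}\tau\tau'\mathbf 1\{\sigma\ne\sigma'\}.$$
Its eigenvalues are $1/2$, $-1/4$ and $\pm1/40$. The partition by $\sigma$ has $R_1-R=1/16$. We show that no table with three clusters does better.

Let $\Pi$ denote conditional expectation given $u$. Put $q=\|\sigma-\Pi\sigma\|^2$ and $f_\pm=\tau\mathbf 1\{\sigma=\pm1\}$. One value of $\sigma$, say $-1$, has a strict majority in at most one cluster. Its total mass in the remaining clusters is at most $q/2$. Since $|f_-|\le1$ and $\mathbb Ef_-=0$,
$$\|\Pi f_-\|^2\le\sum_j\big|\mathbb E[f_-\mathbf 1\{u=j\}]\big|\le q .$$
Also $\|\Pi f_+\|^2\le1/2$ and
$$|\langle\Pi\sigma,\Pi f_\pm\rangle|=|\langle\Pi\sigma-\sigma,f_\pm\rangle|\le\sqrt{q/2}.$$
Consequently,
$$R_1-R(T)=\Big\|\tfrac14\Pi\sigma\otimes\Pi\sigma-\tfrac1{20}(\Pi f_+\otimes\Pi f_-+\Pi f_-\otimes\Pi f_+)\Big\|^2\le\frac{(1-q)^2}{16}+\frac q{40}+\frac q{200}\le\frac1{16}.$$
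Thus $r_{3,n}=r_{2,n}=r_{1,n}-1/16$. By (A.11), $L_2<L_1$ and $L_3>L_2$ with probability tending to one, so $\mathbb P(\hat K_1=2)\to1$. ∎
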